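\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\allowdisplaybreaks[3]

\newcommand{\E}{\mathbb{E}}
\newcommand{\AT}{A^{\rm T}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE \bf A Short Complexity Proof for the Momentum-based
Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Qiu, Maithripala and Lin:
for a smooth nonconvex objective under linear equality constraints, their
momentum-based augmented Lagrangian method reaches an expected KKT residual
of $\epsilon$ with $O(\epsilon^{-4})$ stochastic gradients. We split each
iterate into its projection onto the feasible set, which performs heavy-ball
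steps, and a remainder, which obeys a stable linear recursion. Three brief
estimates then give the theorem, with no constants to balance. The proof
allows any starting point. It replaces the original inequalities on the
parameters by the weaker condition $\beta\|A\|^2<4\eta/3$ on the penalty
$\beta$ and the stepsize $1/\eta$, and this condition is sharp.
\end{abstract}

\section{Introduction}
Learning, control and network problems often ask for the minimization of a
nonconvex function under linear constraints when only sampled gradients are
at hand. Linearized augmented Lagrangian methods suit this setting, since an
iteration costs one gradient estimate and a few matrix-vector products. Their
analysis is usually much heavier than the methods themselves, because primal
descent has to pay for both dual ascent and sampling error.

The problem studied here is
\begin{equation}\label{eq:problem}
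\min_{x\in\mathbb{R}^d}\ f(x)\quad\text{s.t. } Ax=b,
\end{equation}
with $f$ smooth and $A\in\mathbb{R}^{n\times d}$ of any rank. The system
$Ax=b$ is taken to be solvable, as otherwise no method can drive $\|Ax-b\|$ to
zero. The objective is accessed through an oracle $g(x;\xi)$, evaluated at
independent samples $\xi^0,\xi^1,\dots$ from a distribution $\mathcal D$.

\begin{assumption}\label{ass:variance}
At every $x$, the oracle has mean $\E_\xi[g(x;\xi)]=\nabla f(x)$ and variance
$\E_\xi\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

\subsection{Related Works}
The customary approach to \eqref{eq:problem} builds a potential function from
the augmented Lagrangian. Hong \cite{hong} does this with exact gradients.
Alacaoglu and Wright \cite{aw} add recursive momentum and obtain
$\widetilde O(\epsilon^{-3})$ complexity, at the price of mean-squared
smoothness of the oracle. Huang, Zhang and Alacaoglu \cite{hza} obtain
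$O(\epsilon^{-4})$ without that assumption. They analyze a smoothed method
through Moreau envelopes and pass to the KKT residual by a final minibatch
step.

Qiu, Maithripala and Lin \cite[Theorem~1]{qml} state the $O(\epsilon^{-4})$
bound for the iterates of a method with Polyak momentum, called MALM. Theirs
is the only proof of this theorem that we know. It uses seven lemmas, which
combine the augmented Lagrangian, the dual increments and the momentum error
into one descent inequality. Keeping the coefficients of that inequality
positive leads to conditions that can hold only when $A$ has full column rank
(Corollary~\ref{cor}). The argument also treats the initial augmented
Lagrangian as bounded while the penalty grows, which requires a feasible
starting point (Section~\ref{sec:example}).

Our tools come from two other lines of work. In decentralized optimization it
is standard to separate the network average from the deviation. Alghunaim and
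Yuan \cite{ay} treat the deviation as a stable linear system, and this is the
model for Lemma~\ref{lem:normal}, whose recursion has the form of EXTRA
\cite{extra}. In the study of momentum methods, the heavy-ball energy is a
classical Lyapunov function. Lemma~\ref{lem:tangent} is a perturbed version of
the energy inequality in the proof of \cite[Lemma~4.1]{mj}; see also
\cite{grw}. Lemma~\ref{lem:track} unrolls the momentum error as in \cite{cm}.
Finally, the constant $4/3$ is known to be the optimal threshold for
linearized augmented Lagrangian and primal-dual methods on convex problems
\cite{hmy,ly}.

\subsection{Contributions}
The algorithm and the statement of its $O(\epsilon^{-4})$ complexity belong to
\cite{qml}. This paper adds the following.
\begin{itemize}
\item We give a self-contained proof that estimates neither the augmented
Lagrangian nor the dual increments. Each term of the KKT residual is bounded
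through one number $U$, essentially the quadratic variation of the momentum.
The same bounds give $U\le 1+\sigma^2+o(1)\,U$, which closes the argument as in
a small-gain theorem.
\item The proof covers every parameter choice allowed in \cite{qml}. It also
covers matrices with a nontrivial kernel and infeasible starting points, and
the parameters can be chosen without knowing the smoothness constant.
\item The bound on the expected constraint violation after $K$ iterations
improves from $O(K^{-1/4})$ to $O(K^{-1})$.
\end{itemize}

\subsection{Notation}
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $P$ is the
orthogonal projector onto $\ker A$. The number of iterations is $K$, and
$\sum_r$ runs over $0\le r\le K-1$. We write $u\lesssim v$ or $u=O(v)$ if
$u\le Cv$ with $C$ independent of $K$. For sequences indexed by
$0,\dots,K-1$, $\|\cdot\|_q$ is the $\ell^q$ norm and
$(a*c)_r=\sum_{j=0}^r a_{r-j}c_j$. Young's convolution inequality states that
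$\|a*c\|_q\le\|a\|_1\|c\|_q$ for $q\ge1$.

\section{Algorithm Development}
The hypothesis on the objective is the same as in \cite{qml}.

\begin{assumption}\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and $f\ge\underline f$ for some
$\underline f\in\mathbb{R}$.
\end{assumption}

\subsection{The Augmented Lagrangian Iteration}
MALM starts from a fixed $x^0\in\mathbb{R}^d$, $\mu^0=0$ and
$m^0=g(x^0;\xi^0)$, and repeats
\begin{align}
x^{r+1}&=x^r-\tfrac1\eta\big(m^r+\AT\mu^r+\beta\AT(Ax^r-b)\big),\label{upd:x}\\
\mu^{r+1}&=\mu^r+\beta(Ax^{r+1}-b),\label{upd:mu}\\
m^{r+1}&=(1-\alpha)m^r+\alpha g(x^{r+1};\xi^{r+1}).\label{upd:m}
\end{align}
Its parameters are
\begin{equation}\label{eq:param}
\alpha=C_\alpha/\sqrt K,\quad \eta=C_\eta\sqrt K,\quad \beta=C_\beta\sqrt K,
\end{equation}
with constants $C_\alpha\in(0,1)$ and $C_\eta,C_\beta>0$. Our only further
requirement is
\begin{equation}\label{eq:stable}
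C_\beta\|A\|^2<\tfrac43\,C_\eta .
\end{equation}
The matrix $B=I-\frac\beta\eta\AT A$ does not depend on $K$. It is the identity
on $\ker A$, and \eqref{eq:stable} says that its eigenvalues on
$\operatorname{Range}(\AT)$ lie in $(-\frac13,1)$. In particular, $\|B\|\le1$.

\subsection{First-order Condition}
The KKT residual of a pair $(x,\mu)$ is
$\|\nabla f(x)+\AT\mu\|+\|Ax-b\|$. A random pair is called
$\epsilon$-stationary if its expected residual is at most $\epsilon$.

To express the residual along the iterates, let $y^r$ be the orthogonal
projection of $x^r$ onto $\{x:Ax=b\}$, and put
\[
e^r=x^r-y^r,\quad p^r=Pm^r,\quad z^r=\nabla f(x^{r+1})-m^r .
\]
Then $e^r\in\operatorname{Range}(\AT)$ and $Ax^r-b=Ae^r$. Since $P\AT=0$,
projecting \eqref{upd:x} gives
\begin{equation}\label{eq:y}
y^{r+1}=y^r-p^r/\eta .
\end{equation}
Eliminating $\mu^r$ between \eqref{upd:x} and \eqref{upd:mu} gives
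$m^r+\AT\mu^{r+1}=-\eta B(x^{r+1}-x^r)$, as also noted in \cite{qml}. By
\eqref{eq:y} and $Bp^r=p^r$, this reads
\begin{equation}\label{eq:dual}
m^r+\AT\mu^{r+1}=p^r-\eta B(e^{r+1}-e^r).
\end{equation}
Adding $z^r$ to both sides, we find
\begin{equation}\label{eq:res}
\nabla f(x^{r+1})+\AT\mu^{r+1}=z^r+p^r-\eta B(e^{r+1}-e^r).
\end{equation}
It therefore suffices to bound $e^r$, $p^r$ and $z^r$.

\section{Convergence Analysis}
\subsection{Auxiliary Lemmas}
In this subsection, Assumptions~\ref{ass:variance} and~\ref{ass:smooth} and
conditions \eqref{eq:param} and \eqref{eq:stable} are in force, and $K$ is large
enough that $\eta\ge L$.

Let $\zeta^r=g(x^r;\xi^r)-\nabla f(x^r)$. Given $\xi^0,\dots,\xi^{r-1}$, this
vector has mean zero and mean square at most $\sigma^2$. By \eqref{upd:m},
\begin{equation}\label{eq:dm}
m^{r+1}-m^r=\alpha(z^r+\zeta^{r+1}),
\end{equation}
where $z^r$, like $p^r$, is determined by $\xi^0,\dots,\xi^r$. Define
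\[
U=1+\sum_r\E\|m^{r+1}-m^r\|^2,\qquad S=\sum_{r=0}^{K}\|e^r\| .
\]
As $\nabla f$ is Lipschitz, induction on $r$ shows that all iterates are square
integrable, for every $K$. Hence $U$ and all expectations below are finite.

\begin{lemma}\label{lem:normal}
$\E[S^2]\lesssim U$.
\end{lemma}

\begin{proof}
Subtract \eqref{eq:dual} at $r-1$ from \eqref{eq:dual} at $r$. Since
$\AT(\mu^{r+1}-\mu^r)=\eta(I-B)e^{r+1}$, we get, for $r\ge1$,
\begin{equation}\label{eq:e}
e^{r+1}=2Be^r-Be^{r-1}-\tfrac1\eta(I-P)(m^r-m^{r-1}).
\end{equation}
This is a linear system on $\operatorname{Range}(\AT)^2$ with state
$(e^{r+1},e^r)$ and transition map $T(u,v)=(2Bu-Bv,u)$, which does not depend
on $K$. Diagonalizing $B$ shows that the eigenvalues of $T$ are
$\lambda\pm\sqrt{\lambda^2-\lambda}$, where $\lambda\in(-\frac13,1)$ is an
eigenvalue of $B$. Their modulus is $\sqrt\lambda<1$ if $\lambda\ge0$, and is
less than $\frac13+\frac23=1$ if $\lambda<0$. Thus
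$\sum_{j\ge0}\|T^j\|<\infty$. Unrolling \eqref{eq:e} and summing the norms of
the states gives
\[
S\lesssim\|e^0\|+\|e^1\|+\frac1\eta\sum_r\|m^{r+1}-m^r\| .
\]
Here $e^0$ is fixed, and $e^1=Be^0-(I-P)m^0/\eta$ has mean square $O(1)$. By
the Cauchy--Schwarz inequality, the last term has mean square at most
$KU/\eta^2\lesssim U$.
\end{proof}

\begin{lemma}\label{lem:tangent}
$\sum_r\E\|p^r\|^2\lesssim\sqrt K\,U$.
\end{lemma}

\begin{proof}
Expanding the $L$-smooth function $f$ at $y^{r+1}$ and using \eqref{eq:y} and
$\eta\ge L$, we have
\[
\eta f(y^{r+1})-\eta f(y^r)
\le-\langle\nabla f(y^{r+1}),p^r\rangle+\tfrac12\|p^r\|^2 .
\]
Next, square $p^{r+1}=p^r+P(m^{r+1}-m^r)$. By \eqref{eq:dm} and
$\langle m^r,p^r\rangle=\|p^r\|^2$,
\begin{align*}
\tfrac1{2\alpha}\E\big[\|p^{r+1}\|^2-\|p^r\|^2\big]
\le{}&\E\big[\langle\nabla f(x^{r+1}),p^r\rangle-\|p^r\|^2\big]\\
&+\tfrac1{2\alpha}\E\|m^{r+1}-m^r\|^2 .
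\end{align*}
Add the two inequalities in expectation. The inner products together
contribute at most
$L\|e^{r+1}\|\|p^r\|\le L^2\|e^{r+1}\|^2+\frac14\|p^r\|^2$. So the energy
$V_r=\E[\eta(f(y^r)-\underline f)+\frac1{2\alpha}\|p^r\|^2]$ satisfies
\begin{align*}
\tfrac14\E\|p^r\|^2\le{}&V_r-V_{r+1}+L^2\E\|e^{r+1}\|^2\\
&+\tfrac1{2\alpha}\E\|m^{r+1}-m^r\|^2 .
\end{align*}
Since $V_K\ge0$, the right-hand sides sum to at most
$V_0+L^2\E[S^2]+U/(2\alpha)$. Now use $V_0\lesssim\sqrt K$ and
Lemma~\ref{lem:normal}.
\end{proof}

\begin{lemma}\label{lem:track}
$\sum_r\E\|z^r\|^2\lesssim\sqrt K\,U$.
\end{lemma}

\begin{proof}
Let $\delta^r=\nabla f(x^{r+1})-\nabla f(x^r)$. Then $z^0=\delta^0-\zeta^0$,
and \eqref{eq:dm} gives $z^r=(1-\alpha)z^{r-1}+\delta^r-\alpha\zeta^r$ for
$r\ge1$. With $w_j=(1-\alpha)^j$, it follows that
\[
z^r=(w*\delta)_r-\Big(w_r\zeta^0+\alpha\sum_{j=1}^r w_{r-j}\zeta^j\Big).
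\]
Note that $\|w\|_2^2\le\|w\|_1\le1/\alpha$. The $\zeta^j$ are centered and
uncorrelated, so the term in large parentheses has mean square at most
$(w_r^2+\alpha)\sigma^2$. These bounds sum to at most
$(1/\alpha+K\alpha)\sigma^2\lesssim\sqrt K$.

For the convolution, \eqref{eq:y} gives
$\|\delta^r\|\le\frac L\eta\|p^r\|+L\|e^{r+1}-e^r\|$. Apply Young's inequality
with $w$ in $\ell^1$ for the first part and with $w$ in $\ell^2$ for the second:
\[
\|w*\delta\|_2\le\frac{L}{\alpha\eta}\|p\|_2+\frac{2L}{\sqrt\alpha}\,S .
\]
As $\alpha\eta$ is constant, Lemmas~\ref{lem:normal} and~\ref{lem:tangent} give
$\E\|w*\delta\|_2^2\lesssim\sqrt K\,U$.
\end{proof}

\subsection{Iteration Complexity}
Feeding Lemma~\ref{lem:track} back into \eqref{eq:dm} bounds $U$, and with it
every term of the residual.

\begin{theorem}\label{thm}
Let Assumptions~\ref{ass:variance} and~\ref{ass:smooth} hold, and run MALM from
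any $x^0$ with parameters satisfying \eqref{eq:param} and \eqref{eq:stable}.
Draw $R$ uniformly from $\{0,\dots,K-1\}$, independently of the samples, and
return $(\tilde x,\tilde\mu)=(x^{R+1},\mu^{R+1})$. Then
\begin{align*}
\E\|\nabla f(\tilde x)+\AT\tilde\mu\|&=O(K^{-1/4}),\\
\E\|A\tilde x-b\|&=O(K^{-1}).
\end{align*}
Hence $O(\epsilon^{-4})$ iterations, each using one stochastic gradient,
produce an $\epsilon$-stationary pair.
\end{theorem}

\begin{proof}
The expectations are finite for each $K$, so we may take $K$ large. By
\eqref{eq:dm} and Lemma~\ref{lem:track},
\[
U\le1+\alpha^2\sum_r\big(\E\|z^r\|^2+\sigma^2\big)
\le1+\sigma^2+\frac{C}{\sqrt K}\,U
\]
with $C$ independent of $K$. Since $U$ is finite, $U\le2(1+\sigma^2)$ once
$K\ge4C^2$. The three lemmas and Jensen's inequality now give
$\E[S]\lesssim1$ and $\E\|z^R\|+\E\|p^R\|\lesssim K^{-1/4}$. By \eqref{eq:res},
\begin{align*}
\E\|\nabla f(\tilde x)+\AT\tilde\mu\|
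&\le\E\|z^R\|+\E\|p^R\|+\frac{2\eta}{K}\E[S]\\
&\lesssim K^{-1/4}.
\end{align*}
Finally, $\E\|A\tilde x-b\|\le\|A\|\,\E[S]/K\lesssim K^{-1}$.
\end{proof}

It remains to check that this contains \cite[Theorem~1]{qml}. That theorem
asserts an expected KKT residual of $O(K^{-1/4})$ for the same output, under
Assumptions~\ref{ass:variance} and~\ref{ass:smooth} and the scaling
\eqref{eq:param}. In place of \eqref{eq:stable}, it requires, for some
$C_\theta>0$,
\begin{equation}\label{eq:old}
\begin{gathered}
M:=\frac{C_\eta}2-\frac1{C_\alpha}-\frac{C_\theta}{C_\alpha^2}-\frac{3L}2>0,\\
C_\beta>\frac{6}{\underline\lambda_A M}
\Big(C_\eta^2\|B\|^2+\frac1{(1-C_\alpha)^2}\Big),
\end{gathered}
\end{equation}
where $\underline\lambda_A$ is the least positive eigenvalue of $\AT A$.

\begin{corollary}\label{cor}
Conditions \eqref{eq:old} imply $\|B\|<\frac13$. Consequently they imply
\eqref{eq:stable}, and \cite[Theorem~1]{qml} follows from Theorem~\ref{thm}.
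They also force $\ker A=\{0\}$.
\end{corollary}

\begin{proof}
Let $\tau=C_\beta\underline\lambda_A/C_\eta$. Since $M<C_\eta/2$,
\eqref{eq:old} gives $\tau>12\|B\|^2$. Since $1-\tau$ is an eigenvalue of $B$,
we have $\tau\le1+\|B\|$. Thus $(3\|B\|-1)(4\|B\|+1)<0$, that is,
$\|B\|<\frac13$. The eigenvalue $1-C_\beta\|A\|^2/C_\eta$ of $B$ then exceeds
$-\frac13$, which is \eqref{eq:stable}. The last claim holds because $B$ is the
identity on $\ker A$.
\end{proof}

\section{Example}\label{sec:example}
An instance that can be solved in closed form shows the limits of
Theorem~\ref{thm}. It plays no part in the proof. Take any $A\ne0$, let $b=0$,
$f\equiv0$ and $g\equiv0$, and let $x^0$ be a unit eigenvector of $\AT A$ for
the eigenvalue $\|A\|^2$. Put $\lambda=1-C_\beta\|A\|^2/C_\eta$. Then $x^r=e^r$
and $x^1=\lambda x^0$. The identity \eqref{eq:e}, whose derivation does not use
\eqref{eq:stable}, gives
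\[
x^r=\tfrac12(t_+^r+t_-^r)\,x^0,\qquad t_\pm=\lambda\pm\sqrt{\lambda^2-\lambda}.
\]

First, \eqref{eq:stable} cannot be relaxed. If it fails, then
$\lambda\le-\frac13$, so $t_-\le-1$ and $0<t_+<\frac12$. Hence
$\|Ax^r-b\|\ge\|A\|/4$ for every $r$.

Second, the theorem does not hold in mean square from an arbitrary start. We
have $\AT\mu^1=\beta\|A\|^2\lambda x^0$, so for every $K$,
\[
\E\|\nabla f(\tilde x)+\AT\tilde\mu\|^2\ge\frac{\|\AT\mu^1\|^2}{K}
=C_\beta^2\|A\|^4\lambda^2 .
\]
This lower bound can be positive under \eqref{eq:old}: take $d=n=1$, $A=1$ and
$C_\beta=0.9\,C_\eta$ with $C_\eta$ large, so that $\lambda=0.1$. The
intermediate mean-square estimate \cite[Eq.~(28)]{qml} can therefore fail when
$x^0$ is infeasible, although the theorem deduced from it is true. This is the
reason that $S$ sums the distances $\|e^r\|$ rather than their squares.

\section{Conclusions}
The $O(\epsilon^{-4})$ complexity of MALM follows from three facts. The motion
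across the feasible set is a stable linear system, the motion along it
dissipates the heavy-ball energy, and the momentum averages out the noise. Each
fact gives one bound in terms of the quadratic variation of the momentum, and
that quantity then bounds itself. The argument proves the theorem of Qiu,
Maithripala and Lin from every starting point and throughout the sharp range
$\beta\|A\|^2<4\eta/3$.

\begin{thebibliography}{99}
\bibitem{hong} M.~Hong, ``Decomposing linearly constrained nonconvex problems
by a proximal primal dual approach: Algorithms, convergence, and
applications,'' arXiv:1604.00543, 2016.

\bibitem{aw} A.~Alacaoglu and S.~J. Wright, ``Complexity of single loop
algorithms for nonlinear programming with stochastic objective and
constraints,'' in \emph{Proc. AISTATS}, 2024, pp.~4627--4635.

\bibitem{hza} R.~Huang, J.~Zhang, and A.~Alacaoglu, ``Stochastic smoothed
primal-dual algorithms for nonconvex optimization with linear inequality
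constraints,'' arXiv:2504.07607, 2025.

\bibitem{qml} C.~Qiu, M.~Maithripala, and Z.~Lin, ``A momentum-based stochastic
algorithm for linearly constrained nonconvex optimization,''
arXiv:2604.13272, 2026.

\bibitem{ay} S.~A. Alghunaim and K.~Yuan, ``A unified and refined convergence
analysis for non-convex decentralized learning,'' arXiv:2110.09993, 2021.

\bibitem{extra} W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact
first-order algorithm for decentralized consensus optimization,''
\emph{SIAM J. Optim.}, vol.~25, no.~2, 2015.

\bibitem{mj} V.~V. Mai and M.~Johansson, ``Convergence of a stochastic gradient
method with momentum for non-smooth non-convex optimization,''
arXiv:2002.05466, 2020.

\bibitem{grw} S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang, ``A single timescale
stochastic approximation method for nested stochastic optimization,''
\emph{SIAM J. Optim.}, vol.~30, no.~1, 2020.

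\bibitem{cm} A.~Cutkosky and H.~Mehta, ``Momentum improves normalized SGD,'' in
\emph{Proc. ICML}, 2020.

\bibitem{hmy} B.~He, F.~Ma, and X.~Yuan, ``Optimal proximal augmented
Lagrangian method and its application to full Jacobian splitting for
multi-block separable convex minimization problems,''
\emph{IMA J. Numer. Anal.}, vol.~40, no.~2, 2020.

\bibitem{ly} Z.~Li and M.~Yan, ``New convergence analysis of a primal-dual
algorithm with large stepsizes,'' arXiv:1711.06785, 2017.
\end{thebibliography}

\end{document}
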